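\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Error Floor Exponents for Finite-Alphabet Decoding of Repeat Multiple Accumulate and Protograph Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeat multiple accumulate (RMA) codes contain many small trapping sets, whose effect depends on how the decoder is implemented. In this paper, we determine the exponent of the lowest error floor that symmetric message passing with $Q$-level messages can attain in the density evolution limit. The channel is symmetric, with finitely many outputs and largest log-likelihood ratio $0<\lambda<\infty$. For repetition factor $q\ge3$, $m\ge2$ accumulators, and a channel below the belief propagation threshold, the best randomized turbo decoder with stationary trellis recursions has bit error probability $\exp(-\lceil q/2\rceil\lambda Q^m+O(Q^{m-1}))$. For every protograph ensemble that satisfies a convergence condition, the best steady-state floor of a decoder with fixed rules is $\exp(-\Theta(Q^d))$, where $d\in\{0,1,\ldots,\infty\}$ is read off the graph. Finally, we show that stationarity is essential: on the same RMA codes and channels, a flooding decoder with iteration-dependent rules and a fixed finite number of levels has no floor.
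\end{abstract}

\section{Introduction}

The error rate of an iterative decoder often levels off as the channel improves. For low-density parity-check (LDPC) codes, this error floor is attributed to trapping sets \cite{Ric03}. Repeat multiple accumulate (RMA) codes are an instructive case. With two or more accumulators and rate at most $1/3$, their minimum distance is linear in the block length \cite{KZKC08}. Nevertheless, Koller, Graell i Amat, Kliewer, and Costello \cite{KGKC09} found that their trapping sets show no such linear growth. They left open how high the resulting floor is for the turbo decoder and the belief propagation (BP) decoder, and noted that the answer depends on the implementation.

Limited message precision is known to be an important part of this dependence. Kudekar, Richardson, and Iyengar \cite{KRI14} analyzed BP with messages saturated at $\pm K$ on standard LDPC ensembles. Under a stability condition, they obtained an error bound of order $e^{-K/2}$. They also showed that degree-two variable nodes prevent convergence to zero error on non-erasure channels, while minimum degree three permits it when the channel values are bounded. Floors of particular quantized or saturated decoders were studied in \cite{LPK,BS14,HMCF}. Nonuniform quantizers and update rules that lower the floor were designed in \cite{ZS14,PDDV}. For reconstruction on trees, \cite{JKLM} bounds all finite-alphabet rules at once, but concerns the threshold and not the floor.

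In this paper we optimize the floor over all symmetric update rules with $Q$ message levels. One might expect a floor exponential in $Q$, since the range of a uniform quantizer is proportional to $Q$. Instead, every accumulator multiplies the exponent by another factor of $Q$. Our results concern density evolution on symmetric channels with finitely many outputs and bounded log-likelihood ratios (LLRs).

Theorem~\ref{thm:depth} assigns a depth $d$ to each bit of a protograph ensemble. Under a convergence condition on BP, the best steady-state floor of that bit is $\exp(-\Theta(Q^d))$, and sum-product decoding with an explicit quantizer attains this order. The information bits of an RMA code with $m$ accumulators have depth $m$. For repetition factor $q\ge3$, $m\ge2$, and channels below the BP threshold, Theorem~\ref{thm:rma} gives the exact leading constant for randomized turbo decoders with stationary recursions. For the same codes and channels, Theorem~\ref{thm:clock} removes the floor using a flooding schedule whose rules keep changing.

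We use several ideas from finite-memory hypothesis testing. The likelihood ratio bound for a single automaton and the counter with randomized end states are due to Hellman and Cover \cite{HC70}. Run tests of growing length are due to Cover \cite{Cov69}, and Leighton and Rivest \cite{LR86} applied the Markov chain tree theorem to finite-memory inference. Our definition of depth refines the removal of degree-two cycles and degree-one nodes used to study doubly exponential convergence of BP \cite{PTS,PT18}. The new point is how these bounds compound through a code graph, and that the compounded bounds can be attained although the component decoders supply one another with imperfect information.

\section{Finite-alphabet decoders for RMA and protograph code ensembles}
\label{sec:model}

Throughout, the channel is binary-input, memoryless, and symmetric. It has finitely many outputs, and its largest LLR $\lambda$ satisfies $0<\lambda<\infty$. Examples are the binary symmetric channel (BSC) and symmetrically quantized Gaussian channels. Its Bhattacharyya parameter is $B_0<1$. Constants may depend on the ensemble and the channel, but not on $Q$.

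We describe an ensemble by a set $E$ of $n$ message types. Each type is a \emph{variable} or a \emph{check} message and has a finite list of input types, always counted with multiplicity. A check message has at least one input. A variable message is \emph{observed} if it also uses a channel output. For a protograph, the types are the directed edges, and the inputs of a message arrive at its node along the other edges. Punctured nodes are allowed.

An RMA code is a rate-$1/q$ repetition code followed by $m$ uniformly interleaved accumulators $1/(1+D)$. We number the accumulators starting from the channel. Accumulator $j$ has forward and backward variable messages $\alpha_j,\alpha'_j$ and check messages $\gamma_j,\gamma'_j$. It receives a \emph{field} $f_j$ about each output bit and a \emph{coupling} $g_j$ about each input bit. The input lists are
\begin{equation}\label{eq:rma}
\begin{aligned}
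\alpha_j&\leftarrow(\gamma_j,f_j), &\gamma_j&\leftarrow(\alpha_j,g_j),\\
\alpha'_j&\leftarrow(\gamma'_j,f_j), &\gamma'_j&\leftarrow(\alpha'_j,g_j),\\
f_{j+1}&\leftarrow(\alpha_j,\alpha'_j), &g_j&\leftarrow(\gamma_{j+1},\gamma'_{j+1})\quad(j<m).
\end{aligned}
\end{equation}
Here $f_1$ is the channel output, the other fields are check messages, and the couplings are variable messages. The inputs of $g_m$ are $q-1$ copies of $f_{m+1}$. An information bit is decided from $q$ copies of $f_{m+1}$.

In a \emph{$Q$-level decoder}, each type has an alphabet of at most $Q$ symbols with an involution $a\mapsto-a$. Each message is computed from its inputs by a rule that may depend on its type and may use independent randomness. We impose the usual symmetry conditions \cite{RU01}. Negating any one input of a check rule negates its output in distribution. The same holds for variable and decision rules when all inputs, including the channel output, are negated. Messages start from a symbol $0=-0$, and ties in decisions are broken by a fair coin.

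We may therefore assume the all-zero codeword. \emph{Density evolution} (DE) computes the law $\mu_e$ of each message from independent inputs, and gives an error probability $P_v$ for each type $v$ of variable node. A \emph{flooding} iteration updates all variable messages and then all check messages. For a fixed number of iterations, $P_v$ is the limit of the bit error rate as the block length grows \cite{RU01,MCT}.

For a flooding decoder with fixed rules, we define the floor through fixed points of DE. Some fixed points are artifacts. For instance, a decoder that ignores the channel can preserve the correct codeword if it is started there. To exclude these, negate every computed message independently with probability $\xi$. A \emph{steady state} is a limit of fixed points of this perturbed DE along a sequence $\xi\downarrow0$.

Every asymptotically stable fixed point of DE is a steady state. To see this, we use Horn's theorem \cite{Horn}. Let $U_0\subset U_1\subset X\subset\mathbb R^r$ be nonempty convex sets, with $U_0,X$ compact and $U_1$ open in $X$. If $F:X\to X$ is continuous and, for some $k\ge1$, $F^i(U_1)\subset U_0$ for $k\le i<2k$, then $F$ has a fixed point in $U_0$. Take $X$ to be the set of all message laws, $U_1$ a small ball around the stable fixed point, and $U_0$ an arbitrarily smaller ball. Attraction is uniform on $U_1$, so the perturbed DE satisfies the hypothesis for all small $\xi$.

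\section{Likelihood ratio bound for a finite-state recursion}

For a message law $\mu$, let $\Lambda\in[0,\infty]$ be the largest value of $\ln(\mu(a)/\mu(-a))$ over its support. Negating inputs and using the symmetry conditions gives
\begin{equation}\label{eq:local}
\begin{aligned}
\Lambda_e&\le\lambda+\textstyle\sum_{e'}\Lambda_{e'}&&\text{for a variable message},\\
\Lambda_e&\le\textstyle\min_{e'}\Lambda_{e'}&&\text{for a check message},
\end{aligned}
\end{equation}
where $e'$ ranges over the inputs of $e$. These inequalities give no bound around a cycle. There we use the following form of the Hellman--Cover bound.

\begin{lem}\label{lem:hc}
Let $P$ be a stochastic matrix on at most $Q$ symbols such that $P(a,a')\le e^{S}P(-a,-a')$, and such that $P(a,a')>0$ implies $P(a,-a')>0$. Then every stationary law of $P$ has $\Lambda\le(Q-1)S$.
\end{lem}
\begin{proof}
By the second hypothesis, each recurrent class is closed under negation. A stationary law is a mixture of the stationary laws of these classes, so it suffices to treat one class. By the Markov chain tree theorem \cite{AT89}, the stationary probability of $a$ is proportional to the sum, over spanning trees directed toward $a$, of the product of the transition probabilities in the tree. Negation maps the trees rooted at $a$ bijectively to those rooted at $-a$. Each tree has at most $Q-1$ edges, and the weight of each edge changes by a factor of at most $e^S$.
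\end{proof}

A \emph{cycle} is a cyclic sequence of distinct message types, each an input of the next. If all other inputs are drawn independently from fixed laws, one passage around the cycle defines a stochastic matrix $P$. The kernel of a check rule is unchanged when the incoming and outgoing cycle symbols are both negated. For a variable rule, this operation amounts to negating its other inputs. Hence the first hypothesis of Lemma~\ref{lem:hc} holds when $S$ is the sum of $\Lambda$ over the other inputs of the \emph{variable} rules, counting $\lambda$ for each channel output. The other inputs of the check rules contribute nothing, however reliable they are.

\section{Asymptotic error floor of protograph code ensembles}
\label{sec:depth}

Call $S\subseteq E$ \emph{closed} if every check message in $S$ has all its inputs in $S$ and every variable message in $S$ has at least one input in $S$. A union of closed sets is closed. A \emph{weak cycle} of $S$ is a cycle in $S$ on which every variable message has exactly one input in $S$.

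Let $S_1$ be the largest closed subset of $E$. Let $S_{j+1}$ be the largest closed subset of $S_j$ that is disjoint from all weak cycles of $S_j$. The \emph{depth} $d(e)\in\{0,1,\ldots,\infty\}$ is the number of indices $j$ with $e\in S_j$. The depth $d(v)$ of a variable node is the largest depth of a message arriving at it.

If all variable degrees are at least three, every depth is infinite. For an RMA code with $q\ge3$, we have $S_1=E$, and the weak cycles of $S_1$ are the two recursions of accumulator~1. Unrolled in the Tanner graph, these are runs of $a$ consecutive code bits, which form $(a,2)$ trapping sets. Removing them also removes $f_2$ and $g_1$, after which the recursions of accumulator~2 are the weak cycles. Continuing in this way, we find
\begin{equation}\label{eq:rmadepth}
d(f_{j+1})=j,\qquad d(g_j)=\min\{j+1,m\}.
\end{equation}
Thus the information bits have depth $m$.

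For a real-valued message $z$ of type $e$, put $B_e=\mathbb E[e^{-z/2}]$. The sum-product check output satisfies
\begin{equation}\label{eq:check}
e^{-z}\le\textstyle\sum_i e^{-z_i},
\end{equation}
by induction from the two-input formula $e^{-z}=(e^{-z_1}+e^{-z_2})/(1+e^{-z_1-z_2})$. Therefore, as in \cite{KRI14}, a sum-product update with arbitrary input laws gives $B_e^{\rm new}\le\Phi_e(B)$. Here $\Phi_e$ is the sum of the input parameters for a check message. For a variable message it is their product, multiplied by $B_0$ if the message is observed. Vector inequalities are componentwise.

\smallskip
\noindent\emph{Condition (C).} There is $b\in(0,1)^E$ with $\Phi(b)<b$ such that unquantized BP has $B<b$ after some number $T$ of iterations.
\smallskip

We say that the channel is \emph{below the BP threshold} if unquantized BP has $B\to0$. We also define the time $\tau(e)$ at which information first reaches $e$. It is $1$ for an observed message, one plus the smallest input time for any other variable message, and one plus the largest input time for a check message. It is infinite if this recursion never reaches $e$.

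\begin{lem}\label{lem:C}
Condition (C) holds in each of the following cases.
\begin{enumerate}
\item Every variable message has an input, the Jacobian $M$ of $\Phi$ at zero has spectral radius less than one, and the channel is below the BP threshold. The first two requirements hold for all RMA ensembles with $q\ge3$.
\item All $\tau(e)$ are finite and $B_0$ is sufficiently small.
\end{enumerate}
\end{lem}
\begin{proof}
In the first case $\Phi(0)=0$, and the positive vector $w=(I-M)^{-1}\mathbf 1$ satisfies $Mw<w$. A small multiple of $w$ serves as $b$. For \eqref{eq:rma}, the only cycles of $M$ are the two innermost recursions, each with gain $B_0<1$.

In the second case, let $k$ be the largest number of inputs. Then
\begin{equation}\label{eq:lownoise}
b_e=B_0^{2^{-\tau(e)}}\quad\text{satisfies}\quad\Phi_e(b)\le k\,b_e^2 .
\end{equation}
Unquantized BP always has $B_e\le1$, so induction on $\tau(e)$ gives $B_e=O(B_0)$ after $\max_e\tau(e)$ iterations. Since $b_e\ge\sqrt{B_0}$, both inequalities in (C) hold for small $B_0$.
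\end{proof}

\begin{thm}\label{thm:depth}
There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item If $d(v)<\infty$, every steady state of every $Q$-level flooding decoder with fixed rules has $P_v\ge\exp(-CQ^{d(v)})$.
\item Assume (C). For all large $Q$, there is a $Q$-level flooding decoder with fixed deterministic rules whose error probabilities, as the number of iterations grows, satisfy
\[
\limsup P_v\le\exp(-cQ^{d(v)})\quad\text{for every }v.
\]
The right side means zero if $d(v)=\infty$. This decoder also has a steady state satisfying these bounds.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Lower bound.} Consider a fixed point of the perturbed DE with $0<\xi<1$. We claim that $\Lambda_e=O(Q^{j-1})$ for $e\notin S_j$, uniformly in $\xi$ and the decoder.

The largest closed subset of a set is found by repeatedly deleting a check message with an input outside the set, or a variable message with no input inside it. There are at most $n$ deletions, so \eqref{eq:local} proves the claim for $j=1$. Suppose it holds for $j$. On a weak cycle of $S_j$, all other inputs of the variable rules lie outside $S_j$. Each message on the cycle has a law that is stationary for one passage around it. Lemma~\ref{lem:hc} applies with $S=O(Q^{j-1})$, its second hypothesis being supplied by the perturbation. These messages therefore have $\Lambda=O(Q^j)$, and \eqref{eq:local} extends this bound to the remaining deletions. This proves the claim.

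By \eqref{eq:local}, the decision at $v$ has $\Lambda=O(Q^{d(v)})$. Its error probability is at least $1/(1+e^\Lambda)$. Letting $\xi\downarrow0$ proves the first assertion.

\emph{The decoder.} Let $J\ge2$ be the smallest integer that exceeds every finite depth, and put $L=\lfloor(Q-1)/(2J)\rfloor$. Choose $\kappa>0$ with $\Phi(b)\le e^{-\kappa}b$. For a small constant $0<s\le\kappa$, define
\[
s_1=s,\qquad t_j^*=Ls_j/16,\qquad s_{j+1}=t_j^*/n .
\]
Thus $t_j^*=\Theta(L^j)$. Put $j(e)=\max\{1,\min\{d(e),J\}\}$. The decoder applies the sum-product rule and rounds message $e$ toward zero to the grid
\[
\{is_j:\ i\in\mathbb Z,\ |i|\le L,\ 1\le j\le j(e)\},
\]
which has at most $Q$ points. A decision is the sign of the sum of the incoming messages and the channel LLR, if there is one.

Fix any $j\le j(e)$. Rounding does not decrease a negative value. It decreases a value in $[0,Ls_j]$ by at most $s_j$, and it maps larger values to at least $Ls_j$. Hence
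\begin{equation}\label{eq:round}
B_e^{\rm new}\le e^{s_j/2}\Phi_e(B)+e^{-Ls_j/2}.
\end{equation}
During its first $T$ iterations, unquantized BP takes finitely many values. By continuity, we can fix $s$ so small that, for all large $L$, the quantized decoder also has $B<b$ after $T$ iterations.

\emph{Directions of improvement.} Fix $j\le J$. Call $e\in S_{j+1}$ \emph{strong} if it is a variable message with at least two inputs in $S_j$. Every cycle in $S_{j+1}$ contains a strong message, since otherwise it would be a weak cycle of $S_j$. We can therefore define $h(e)=0$ for strong $e$, and $h(e)$ as one plus the maximum of $h$ over the inputs in $S_{j+1}$ for every other $e\in S_{j+1}$. Then $h(e)\le n-1$. Set
\[
y^j_e=\begin{cases}
0,&e\notin S_j,\\
1,&e\in S_j\setminus S_{j+1},\\
2-(h(e)+1)/n,&e\in S_{j+1}.
\end{cases}
\]
Let $G_e$ be the minimum of $y^j$ over the inputs of a check message, or its sum over the inputs of a variable message. Outside $S_{j+1}$ we have $G_e\ge y^j_e$, because $S_j$ is closed. On $S_{j+1}$ we have $G_e\ge y^j_e+1/n$. Indeed, a strong message has $G_e\ge2$, and for any other message all inputs in $S_j$ lie in $S_{j+1}$ and have smaller $h$.

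For $t=(t_1,\ldots,t_J)\ge0$, put $b_e(t)=b_e\exp(-\sum_jt_jy_e^j)$. The preceding inequalities give
\begin{equation}\label{eq:slack}
\Phi_e(b(t))\le b_e(t)\exp\Big(-\kappa-\frac1n\sum_{j<d(e)}t_j\Big).
\end{equation}

\emph{Reaching the floor.} We raise $t_1$ from $0$ to $t_1^*$, then $t_2$ from $0$ to $t_2^*$, and so on. While raising $t_k$, use \eqref{eq:round} with $j=\min\{k,j(e)\}$. The exponential factor in \eqref{eq:slack} is at most $e^{-s_j}$. For $j=1$ this follows from $s\le\kappa$, and for $j>1$ it follows from $t_{j-1}=ns_j$. Also, for large $L$,
\[
-\ln b_e(t)\le-\ln b_e+2\textstyle\sum_{i\le j}t_i^*\le Ls_j/4 .
\]
If $B\le b(t)$, the right side of \eqref{eq:round} is thus at most
\begin{equation}\label{eq:gain}
b_e(t)\big(e^{-s_j/2}+e^{-Ls_j/4}\big)\le e^{-s/4}b_e(t).
\end{equation}
Since $y^k\le2$, each iteration allows us to raise $t_k$ by $s/8$. After finitely many iterations, $B\le b(t^*)$, and this bound persists. Every message with $1\le d(e)<\infty$ then has $B_e\le\exp(-t^*_{d(e)})$, and every message has $B_e\le b_e<1$. By Markov's inequality, $P_v$ is at most the product of the incoming $B_e$. This proves the upper bound for finite depth.

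\emph{Infinite depth.} The messages of infinite depth form $S_J=S_{J+1}$, which we call the core. Their magnitudes are at most $H=Ls_J$. All other messages, channel LLRs, and rounding errors within the range $[-H,H]$ are $O(H/L)$. Thus there is $\nu=O(1/L)$ with the following properties. A core check output is at least its smallest input minus $\nu H$, by \eqref{eq:check}. A core variable output is at least $\min\{H,\Sigma\}-\nu H$, where $\Sigma$ is the sum of its core inputs.

Use the function $h$ for $j=J$, and put $\theta_e=(1/16-\nu h(e))H$. Define the \emph{deficit} of a core message $z$ as $(\theta_e-z)^+\le2H$. The deficit of a message that is not strong is at most the largest deficit of its core inputs. Next, suppose that one core input of a strong message has deficit $\Delta\ge0$ and the others have deficit zero. Its output is at least
\[
\min\{H,\ 2(1/16-n\nu)H-\Delta\}-\nu H,
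\]
so its deficit is at most $(\Delta-H/32)^+$ for large $L$.

Any $n$ consecutive messages on a path in the core include a strong one. Consequently, the root of a core computation tree spanning $64n$ iterations has positive deficit only if at least two leaves do. The leaves are independent. If $\epsilon_i$ is the largest probability of a positive deficit at iteration $i$, then
\[
\epsilon_{i+64n}\le C'\epsilon_i^2,
\]
with $C'$ independent of $L$. Once $B\le b(t^*)$, Markov's inequality gives $\epsilon_i\le e^{-H/16+H/32}$. Hence $\epsilon_i\to0$ for large $L$. A node of infinite depth decides correctly when its incoming core messages have deficit zero, so $P_v\to0$.

Finally, the laws with $B\le b(t^*)$ form a nonempty compact convex set. By \eqref{eq:gain}, the perturbed DE maps it into itself for small $\xi$. Brouwer's theorem and compactness give a steady state in this set, and the same estimates apply to it.
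\end{proof}

\begin{cor}
Assume (C) and $1\le d(v)<\infty$. As $P\to0$, the smallest number of bits per message for which a steady state with $P_v\le P$ exists is $\frac1{d(v)}\log_2\ln(1/P)+O(1)$.
\end{cor}

\section{Error floor exponent of the turbo decoder for RMA code ensembles}

A \emph{$Q$-level turbo decoder} performs any finite sequence of steps. Each step either recomputes one field or coupling, or runs the forward or backward recursion of one accumulator. The rules and alphabets may change from step to step. Within a recursion, the same rules are used at every trellis position. As usual in DE for turbo decoding \cite{MCT}, the trellis is infinite and its inputs are independent, and we take a recursion to produce a stationary law of its Markov chain. If there are several stationary laws, our bounds hold for every choice.

Let $P^*(Q)$ be the infimum of the information bit error probability over these decoders. To attain its exponent we use a counter with states $-L,\ldots,L$, where $L\ge2$, and inputs $g,f\in\{-1,0,1\}$. From state $\alpha$, the check rule forms $\gamma=g\alpha$. If $|\gamma|<L$, the variable rule outputs $\gamma+f$. If $|\gamma|=L$, it outputs $\gamma$, except that a field of the opposite sign is added with probability $\delta\in(0,1]$. Both rules are symmetric.

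\begin{lem}\label{lem:counter}
Suppose that $\Pr(f=1)\ge p_0>0$, that $\Pr(f=-1)\le\rho\Pr(f=1)$ with $0<\rho<1$, and that $\Pr(g=1)\ge1/2$. Put $\eta_-=\Pr(g=-1)$ and $\eta_0=\Pr(g=0)$. For a stationary law, let $\pi_i=\Pr(\alpha=L-i)$. Put $\tilde\pi_i=\delta\pi_i$ for $i\in\{0,2L\}$ and $\tilde\pi_i=\pi_i$ otherwise. If $A\ge4/(p_0(1-\rho))$, then
\begin{equation}\label{eq:counter}
\tilde\pi_i\le\delta\pi_0\rho^i+A\big(\eta_-+\eta_0\rho^{(i-L)^+}\big).
\end{equation}
\end{lem}
\begin{proof}
Consider the cut between the indices below $i$ and the remaining indices. The flow toward smaller indices is at least $\Pr(g=1)\Pr(f=1)\tilde\pi_i$. The opposite flow is at most
\[
\Pr(g=1)\Pr(f=-1)\tilde\pi_{i-1}+\eta_-+\eta_0\chi_i,
\]
where $\chi_i=1$ for $i\le L$, $\chi_{L+1}=\rho$, and $\chi_i=0$ for $i>L+1$. The two flows are equal, so
\[
\tilde\pi_i\le\rho\tilde\pi_{i-1}+(2/p_0)(\eta_-+\eta_0\chi_i).
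\]
Summing the geometric series gives \eqref{eq:counter}.
\end{proof}

\begin{thm}\label{thm:rma}
Consider an RMA ensemble with $q\ge3$ and $m\ge2$. For every $Q\ge2$,
\begin{equation}\label{eq:converse}
P^*(Q)\ge2^{-q}\exp\big(-\lceil q/2\rceil\lambda(Q-1)^m\big).
\end{equation}
If the channel is below the BP threshold, then, as $Q\to\infty$,
\begin{equation}\label{eq:exact}
-\ln P^*(Q)=\lceil q/2\rceil\lambda Q^m+O(Q^{m-1}),
\end{equation}
and deterministic rules attain at least half of the leading constant.
\end{thm}
\begin{proof}
\emph{Lower bound.} We show by induction on the steps that $\alpha_j,\alpha'_j,\gamma_j,\gamma'_j$, and $f_{j+1}$ have $\Lambda\le(Q-1)^j\lambda$, and that all couplings have finite $\Lambda$. For a recursion of accumulator $j$, Lemma~\ref{lem:hc} applies with $S=(Q-1)^{j-1}\lambda$. Its second hypothesis holds because the supports of the coupling and the field are closed under negation, and negating both negates the next state. The remaining bounds follow from \eqref{eq:local}.

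Put $\Lambda^*=(Q-1)^m\lambda$. Each copy of $f_{m+1}$ is the output of a symmetric channel with LLRs bounded by $\Lambda^*$. Such a channel is a mixture of BSCs with crossover probabilities at least $p^*=1/(1+e^{\Lambda^*})$, so it is degraded with respect to the BSC with crossover probability $p^*$. The optimal decision from $q$ uses of this BSC errs with probability at least $\frac12(p^*)^{\lceil q/2\rceil}$. This proves \eqref{eq:converse}.

\emph{Obtaining reliable couplings.} By Lemma~\ref{lem:C}, condition (C) holds. First let each message carry a list of its values in the first $T$ iterations of unquantized BP. Each entry is computed from the appropriate entries of the input lists. These rules are symmetric, and their alphabets are finite and independent of $Q$. The dependence among the entries is acyclic, so finitely many rounds of turbo steps give every entry its BP law. Subsequent rules read only the last entry, which has $B<b$.

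Now use the quantized sum-product rules of Theorem~\ref{thm:depth}. We check that \eqref{eq:gain} also holds for an entire recursion. Bound the parameters of its field and coupling as in that proof. By \eqref{eq:round}, the parameters $x=(B_\alpha,B_\gamma)$ of any stationary law satisfy $x\le F(x)$, where $F$ is affine with nonnegative coefficients. If $u$ is the corresponding pair of coordinates of $b(t)$, then $F(u)\le e^{-s/4}u$. Let $r=\max_i x_i/u_i$. If $r>1$, then $x\le F(ru)\le re^{-s/4}u$, a contradiction. Hence $x\le F(u)\le e^{-s/4}u$.

Thus finitely many steps reach $B\le b(t^*)$. From now on put $L=\lfloor(Q-1)/2\rfloor$. By \eqref{eq:rmadepth}, there is $c>0$ such that
\begin{equation}\label{eq:start}
\begin{aligned}
\Pr(g_j\le0)&\le e^{-cL^{j+1}}\quad(j<m),\\
\Pr(f_{m+1}\le0)&\le e^{-cL^m}.
\end{aligned}
\end{equation}
The following steps use only the signs of these messages.

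\emph{Accumulators $1,\ldots,m-1$.} Map the channel LLRs $\pm\lambda$ to the fields $\pm1$, and all other outputs to $0$. For $j=1,\ldots,m-1$ in turn, run both recursions of accumulator $j$ as counters with $\delta=1$. Then set $f_{j+1}=\sgn(\alpha_j\alpha'_j)$ if $|\alpha_j|=|\alpha'_j|=L$, and $f_{j+1}=0$ otherwise. Define
\[
\rho_1=e^{-\lambda},\qquad\rho_{j+1}=4\rho_j^{2L},
\]
and $p_0=\min\{\Pr(f_1=1),(1-\rho_1)^2/4\}$. For large $L$ we have $\rho_j\le\rho_1$, so we may use the constant $A=4/(p_0(1-\rho_1))$ throughout.

We claim that $f_j$ satisfies the hypotheses of Lemma~\ref{lem:counter} with $p_0$ and $\rho_j$ for all $j\le m$. This holds for $j=1$. If it holds for some $j<m$, then
\[
\pi_i\le\pi_0\rho_j^i+Ae^{-cL^{j+1}}.
\]
Summing over $i$ gives $\pi_0\ge(1-\rho_1)/2$ for large $L$. Since $\rho_j^{2L}\ge\exp(-\lambda(2L)^j)$, we also have $\pi_{2L}\le2\pi_0\rho_j^{2L}$. The backward law $\pi'$ obeys the same bounds. Therefore
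\begin{align*}
\Pr(f_{j+1}=1)&\ge\pi_0\pi'_0\ge p_0,\\
\Pr(f_{j+1}=-1)&=\pi_0\pi'_{2L}+\pi_{2L}\pi'_0\le\rho_{j+1}\pi_0\pi'_0,
\end{align*}
which proves the claim. Write $\rho=\rho_m$. As $m\ge2$, we have $\rho\to0$, and
\begin{equation}\label{eq:rho}
-\ln\rho^{2L}=\lambda Q^m+O(Q^{m-1}).
\end{equation}

\emph{The outermost accumulator.} We now iterate only between accumulator $m$ and the repetition code. Write $w$ for the sign of $f_{m+1}$, and put $K=16A$ and $C_0=(48A)^2$. Suppose that
\begin{equation}\label{eq:inv}
\Pr(w=-1)\le\epsilon,\qquad\Pr(w=0)\le K\epsilon,
\end{equation}
with $\epsilon\le e^{-cL^m}$. This holds initially by \eqref{eq:start}. We show that one round halves $\epsilon$ whenever $\epsilon\ge C_0\rho^{2L}$.

Set $g_m=\sgn(w_1+w_2)$, using two of its $q-1$ inputs. For large $L$, this gives $\eta_0\le3\epsilon$ and $\eta_-\le3K\epsilon^2$. Run both counters with $\delta=\sqrt\epsilon$. Since $\rho^L\le\sqrt{\epsilon/C_0}$ and $A\ge4$, \eqref{eq:counter} gives
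\[
\pi_L\le\epsilon/\sqrt{C_0}+3A\epsilon(1+K\epsilon)\le4A\epsilon .
\]
For the negative states it gives
\begin{align*}
\sum_{L<i<2L}\pi_i&\le\frac{\rho\,(\sqrt\epsilon\rho^L+3A\epsilon)}{1-\rho}+3AKL\epsilon^2=o(\epsilon),\\
\pi_{2L}&\le\rho^{2L}+3AK\epsilon^{3/2}+3A\sqrt\epsilon\rho^L\\
&\le\epsilon/C_0+o(\epsilon)+\epsilon/16 .
\end{align*}
The $o(\epsilon)$ terms are uniform over the stated range of $\epsilon$ as $L\to\infty$. Thus $\Pr(\alpha_m<0)\le\epsilon/4$, and likewise for $\alpha'_m$. The new message $w=\sgn(\alpha_m\alpha'_m)$ satisfies \eqref{eq:inv} with $\epsilon/2$.

After finitely many rounds, \eqref{eq:inv} holds with $\epsilon<C_0\rho^{2L}$. Decide each information bit by the sign of the sum of its $q$ messages. An error requires at least $\lceil q/2\rceil$ of them to differ from $+1$. Hence
\[
P^*(Q)\le2^q\big((K+1)C_0\rho^{2L}\big)^{\lceil q/2\rceil}.
\]
Together with \eqref{eq:rho} and \eqref{eq:converse}, this proves \eqref{eq:exact}.

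If we take $\delta=1$ instead, all update rules are deterministic. For $\epsilon\ge C_0\rho^L$, \eqref{eq:counter} then gives $\pi_L\le4A\epsilon$ and $\sum_{i>L}\pi_i=o(\epsilon)$. The same argument reaches $\epsilon<C_0\rho^L$, which yields half of the leading constant.
\end{proof}

For comparison, consider min-sum decoding on the BSC with crossover probability $p$, channel values $\pm1$, and integer messages clipped at $\pm L$. Suppose that at a fixed point every variable message equals $+L$ with probability at least $1/2$. A run of $2L$ channel errors with saturated couplings moves $\alpha_1$ from $+L$ to $-L$, so $\Pr(f_2=-L)\ge\frac14(p/2)^{2L}$. In each further accumulator, two consecutive fields equal to $-L$ have the same effect. The floor at such a fixed point is therefore at least $e^{-O(Q)}$ for every fixed $m$. In the decoder of Theorem~\ref{thm:rma}, reversing a counter with correct couplings takes about $Q$ wrong fields in \emph{every} accumulator.

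\section{Decoding with iteration-dependent rules}

Under the flooding schedule, a message advances by one trellis position per iteration. Rules that depend on the iteration therefore give the recursion access to a clock, and Lemma~\ref{lem:hc} no longer applies.

\begin{thm}\label{thm:clock}
Consider an RMA ensemble with $q\ge3$ and $m\ge2$, on a channel below the BP threshold. For some finite $Q$, there is a $Q$-level flooding decoder with iteration-dependent rules whose information bit error probability in DE tends to zero.
\end{thm}
\begin{proof}
Let $E'$ consist of all types in \eqref{eq:rma} except $\alpha_1,\alpha'_1,\gamma_1,\gamma'_1$, and $f_2$. Regard $f_2$ as the channel of $E'$, and suppose that its parameter $B$ is at most $e^{-\omega/4}$. All times $\tau(e)$ in $E'$ are finite. By \eqref{eq:lownoise}, there is a constant $0<c\le1$ such that, for all large $\omega$, some vector $b^\omega$ satisfies
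\[
e^{-\omega}\le b^\omega\le1,\qquad\Phi(b^\omega)\le e^{-c\omega}b^\omega .
\]
Every message of $E'$ has an input in $E'$, so $\Phi(e^{-t}b^\omega)\le e^{-t}\Phi(b^\omega)$ for $t\ge0$. On $E'$, use sum-product rules rounded toward zero to $\{ic\omega:|i|\le L\}$, where $Lc\ge32$. For large $\omega$, the calculation in \eqref{eq:round} and \eqref{eq:gain} shows that
\begin{equation}\label{eq:outer}
B\le e^{-t}b^\omega\quad\Longrightarrow\quad B^{\rm new}\le e^{-t-c\omega/4}b^\omega
\end{equation}
whenever $0\le t\le Lc\omega/8$.

In accumulator~1, a message consists of a sign and a flag, and negation acts only on the sign. A check rule multiplies the sign by that of the coupling, using a fair coin if the coupling is zero. The iterations are divided into blocks. The flag records whether every channel LLR met in the current block had magnitude $\lambda$ and opposed the current sign. If so, the sign is negated at the end of the block. The field $f_2$ is $\omega$ times the product of the forward and backward signs. If each sign is wrong with probability at most $4e^{-\omega}$, then $f_2$ has $B\le9e^{-\omega/2}\le e^{-\omega/4}$ for large $\omega$, as required.

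Let $p$ be the probability that the channel LLR equals $\lambda$. Fix $L\ge32/c$ so large that
\begin{equation}\label{eq:L}
2\ell e^{-Lc\lambda\ell/16}\le(pe^{-\lambda})^{2\ell}\quad\text{for all }\ell\ge1 .
\end{equation}
Put $\omega=\lambda\ell$. Say that the decoder is at \emph{level $\ell$} if, at the start of a block, each sign is wrong with probability at most $3e^{-\omega}$, the field $f_2$ has $B\le e^{-\omega/4}$, and $B\le e^{-Lc\omega/8}$ on $E'$. Finitely many iterations of unquantized BP reach any fixed level, and they use finite alphabets. We start from a large level and show how to double it.

At level $\ell$, we have $B\le e^{-Lc\omega/16}b^\omega$. Use blocks of $2\ell$ iterations. As long as this bound holds, a coupling is nonpositive with probability at most $e^{-Lc\omega/16}$. If all couplings in a block are positive, a wrong sign is corrected with probability $p^{2\ell}$ and a correct sign is reversed with probability $p^{2\ell}e^{-2\omega}$. By \eqref{eq:L}, the sign error probability $x$ therefore changes over one block according to
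\begin{equation}\label{eq:inner}
x^{\rm new}\le(1-p^{2\ell})x+2p^{2\ell}e^{-2\omega}.
\end{equation}
Before the end of the block it is at most $x+e^{-2\omega}$. By induction on the iterations, \eqref{eq:outer} and \eqref{eq:inner} maintain each other's hypotheses. After finitely many blocks, $x\le3e^{-2\omega}$ and again $B\le e^{-Lc\omega/8}$.

Now double the magnitude of $f_2$ and, one iteration later, the quantizer step. Keep the block length. Since $Lc\ge32$, we have $B\le e^{-Lc\omega/16}b^{2\omega}$. Thus the coupling bound and \eqref{eq:inner} remain valid, and \eqref{eq:outer} applies with $2\omega$. After finitely many further blocks the decoder is at level $2\ell$.

Throughout this passage, the information bit error probability is at most $e^{-Lc\lambda\ell/16}$. The alphabet sizes do not depend on $\ell$, so repeating the passage proves the theorem.
\end{proof}

\section{Conclusions}

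We have determined how the lowest stationary error floor of symmetric message passing scales with the number of message levels, on symmetric channels with finitely many outputs and bounded LLRs. Under condition (C), the exponent is of order $Q^d$, where $d$ counts nested layers of weak cycles. For RMA codes with $q\ge3$ and $m\ge2$ below the BP threshold, the optimal turbo decoding exponent is asymptotic to $\lceil q/2\rceil\lambda Q^m$. The small trapping sets found in \cite{KGKC09} thus go together with a floor in every finite-alphabet steady state, although a flooding decoder with a clock can avoid it.

The results take the block length to infinity first, and the constructions need large alphabets or many iterations. The lower bounds do not cover decoders with memory at the nodes, or windowed decoders that restart their recursions. Finite-length block error probabilities and the unquantized Gaussian channel are not treated here.

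\end{document}
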